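\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{assum}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\supp}{\operatorname{supp}}

\title{\LARGE \bf Sharp worst-case horizon for state transfer and estimation under packet dropouts for linear systems without long eigenvalue cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study a controllable linear system with an invertible state matrix whose input packets are lost independently with a fixed probability $q$. Let $n$ be the degree of the minimal polynomial. Suppose that, for a fixed $\eta>0$, no set of more than $n^{1-\eta}$ distinct eigenvalues has all its ratios equal to roots of unity. This holds, for instance, when the eigenvalues have distinct moduli. We prove that as $n\to\infty$, the worst-case horizon needed for an arbitrary state transfer to be possible with high probability is $(1+o(1))\,n\sqrt{2\ln n/\ln(1/q)}$. Systems with a trinomial characteristic polynomial attain this value. The same law holds for state estimation and for bursty two-state Markov channels. The proof rests on a quadratic lower bound for the number of nonzero terms of a linear recurrence of large order. For distinct nonzero eigenvalues and independent losses, we also show that two generic actuators need only a horizon $O(n)$.
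\end{abstract}

\section{Introduction}
When a controller reaches its plant through a lossy network, some inputs never arrive. The usual model is
\begin{equation}\label{switch}
x(t+1)=Ax(t)+B\sigma(t)u(t),
\end{equation}
where $A\in\CC^{\nu\times\nu}$, $B\in\CC^{\nu\times m}$, and the $\sigma(t)$ are independent, equal to $1$ with probability $p\in(0,1)$ and to $0$ with probability $q=1-p$. Let $P(T)$ be the probability that the packets delivered in $T$ steps permit an arbitrary state transfer, and let $n$ be the degree of the minimal polynomial of $A$. Without losses, $n$ steps suffice for a controllable pair. We ask how many are needed with losses.

The probability $P(T)$ was studied by Dilip \cite{dilip}, for nonzero eigenvalues of distinct moduli. Theorem 2 of \cite{dilip} asserts that any $n$ delivered packets suffice for a single input system. Then $P(T)$ would be a binomial tail, and the horizon would be about $n/p$. This is true for positive eigenvalues, but it fails under the stated hypothesis (Example \ref{ex1}). We show that even the order of growth is different, and we find the correct one. Over the systems of \cite{dilip}, and over all controllable systems with invertible $A$ and no long eigenvalue cycle (Assumption \ref{assum2}), the worst-case horizon for fixed $q$ and $n\to\infty$ is asymptotic to
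\begin{equation}\label{Tn}
T_n:=n\sqrt{\frac{2\ln n}{\ln(1/q)}}.
\end{equation}

Earlier work mostly concerns a fixed system over a long time. In \cite{jungers}, Skolem's theorem is used to decide controllability and observability when the losses are constrained by an automaton. The critical loss probability for Kalman filtering was introduced in \cite{sin}. It was characterized in \cite{park} in terms of eigenvalue cycles, that is, eigenvalues whose ratios are roots of unity. Two known tools give bounds that are uniform over systems of a given order. In the absence of cycles, the number of zeros of a linear recurrence is bounded in terms of $n$ \cite{schmidt,av}, so a bounded number of packets always suffices. These bounds, however, grow at least exponentially in $n$. Random sampling in matroids \cite{karger} gives a horizon $O(n\ln n)$, which is sharp when cycles are allowed (Example \ref{ex2}). We know of no earlier $o(n\ln n)$ bound under the hypothesis of \cite{dilip}.

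The paper proceeds as follows. Section II restates the problem in terms of a scalar recurrence. Section III bounds the sparsity of its solutions, and shows that the bound survives when a thin random set of times is ignored. Section IV turns this into the law (\ref{Tn}) for state transfer and estimation. Section V treats a second actuator, and Section VI lists open questions.

\section{Preliminaries}
All intervals of times are intervals of integers. The controllability Gramian of (\ref{switch}) for the horizon $T$ is
\[
W_\sigma=\sum_{t=0}^{T-1}\sigma(T-1-t)A^tBB^*(A^*)^t .
\]
As in \cite{dilip}, the input may depend on the whole signal $\sigma$, so $P(T)=\Pr[W_\sigma>0]$.

\begin{assum}\label{assum1}
The pair $(A,B)$ is controllable and $A$ is invertible.
\end{assum}

Under this assumption $P(T)$ is nondecreasing. We write $f$ for the minimal polynomial of $A$, so $\deg f=n$ and $f(0)\ne0$. For a single input system, $n=\nu$.

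\begin{definition}
The \emph{cycle size} $d$ is the largest number of distinct roots of $f$ all of whose ratios are roots of unity.
\end{definition}

\begin{assum}\label{assum2}
For a fixed $\eta\in(0,1]$, we have $d\le n^{1-\eta}$.
\end{assum}

Distinct moduli give $d=1$. We do not assume that $A$ is diagonalizable. For $n\ge16$, we put
\[
K_n:=\frac{\eta\ln n}{24\ln\ln n}.
\]

Let $E$ be the shift, $(Ey)(t)=y(t+1)$. If $h$ is a polynomial with $h(0)\ne0$, a \emph{solution of $h$} is a sequence $y:\ZZ\to\CC$ with $h(E)y=0$. Any $\deg h$ consecutive values can be prescribed, and they determine the solution. A \emph{solution}, with no qualification, is a solution of $f$.

\begin{definition}
For $S\subset\ZZ$, let $\rk(S)$ be the codimension of the space of solutions vanishing on $S$. Let $\cl(S)$ be the set of times at which all these solutions vanish.
\end{definition}

These are the rank and the closure of the evaluation maps $y\mapsto y(t)$, $t\in S$. Both are compatible with translations.

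\begin{proposition}\label{reduce}
Let Assumption \ref{assum1} hold, and let $S=\{T-1-t:0\le t<T,\ \sigma(t)=1\}$. If $\rk(S)=n$, then $W_\sigma>0$. For a single input, the converse holds.
\end{proposition}
\begin{proof}
If $c^*W_\sigma c=0$, each entry of $c^*A^tB$ is a solution vanishing on $S$. If $\rk(S)=n$, these entries vanish identically, and controllability gives $c=0$. For a single input, every solution has the form $c^*A^tB$, by a dimension count. This gives the converse.
\end{proof}

Let $S_p\subset\ZZ$ contain each integer independently with probability $p$, and put
\[
\phi(k,p):=\Pr\big[0\notin\cl(S_p\cap[-kn,kn])\big].
\]

\begin{lemma}\label{basic}
Under Assumption \ref{assum1}, for every integer $k\ge1$,
\begin{align}
1-P(kn)&\le n(1-p)^k,\label{b1}\\
\phi(k,p)&\le(1-p)^{k-1}/p,\label{b2}\\
1-P((2k+1)n)&\le n\,\phi(k,p).\label{b3}
\end{align}
\end{lemma}
\begin{proof}
Let $\mathcal V_j$ be the space of solutions vanishing on $S_p\cap[0,jn)$. The next $n$ times include $\dim\mathcal V_j$ times whose evaluation maps are independent on $\mathcal V_j$. Each of them that lies in $S_p$ lowers the dimension. Hence $\EE\dim\mathcal V_j\le n(1-p)^j$, which gives (\ref{b1}).

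Call $t\in[-n,-1]$ marked if $t\in S_p$ and $t\notin\cl(S_p\cap(t,(k-1)n))$. This has probability at least $p\,\phi(k,p)$. The marked times give a triangular, hence independent, family in $\mathcal V_{k-1}$. So $np\,\phi(k,p)\le n(1-p)^{k-1}$, which is (\ref{b2}).

Finally, a nonzero solution vanishing on $S_p\cap[0,(2k+1)n)$ is nonzero at some $t\in[kn,(k+1)n)$. A union bound over $t$ gives (\ref{b3}).
\end{proof}

\begin{example}\label{ex1}
Let $A=\operatorname{diag}(1,2,-3)$ and $B=(1,1,1)^*$. The pair is controllable and the moduli are distinct. Since $A^3B=7AB-6B$, the three packets with $S=\{0,1,3\}$ give a singular Gramian.
\end{example}

\begin{example}\label{ex2}
For a single input and $f=x^n-1$, the set $S$ must meet every residue class modulo $n$. So $P(kn)=(1-q^k)^n$, and the horizon $n\ln n/\ln(1/q)$ given by (\ref{b1}) is sharp. Likewise, a factor $x^d-1$ of $f$ forces a horizon of order $d\ln d$. Thus the law (\ref{Tn}) fails if cycles of size much larger than $n/\sqrt{\ln n}$ are allowed.
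\end{example}

\section{Sparse solutions of linear recurrences}
\subsection{A quadratic bound on the number of nonzero terms}
A nonzero solution has at least $k$ nonzero terms among any $kn$ consecutive ones, and $x^n-1$ attains this bound. We show that without long cycles the bound is quadratic in $k$, even if $f$ is multiplied by an arbitrary polynomial of small degree. The proof lifts a sparse solution to the plane and then uses polynomial interpolation. Counting terms by differentiation goes back to Haj\'os's lemma on multiple roots of sparse polynomials; see \cite{zannier} for related arguments.

\begin{theorem}\label{sparse}
For each $\eta$ there is $k_0$ with the following property. Let $f(0)\neq0$, let Assumption \ref{assum2} hold, and let $k$ be an integer with $k_0\le k\le K_n$. Let $g$ be a polynomial with $g(0)\ne0$ and $\deg g\le n/k^3$. Then every nonzero solution $v$ of $fg$ has at least $k(k-1)/2$ nonzero terms in every interval $I$ of $kn$ points.
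\end{theorem}
\begin{proof}
Suppose that $\Sigma=I\cap\supp v$ has fewer than $k(k-1)/2$ points. Let $h$ be the minimal polynomial of $v$. It divides $fg$, so $N:=\deg h\le(1+k^{-3})n$. A large $k_0$ forces $n$ to be large. We write $\|\cdot\|$ for the distance to $\ZZ$.

\emph{Step 1: a frequency.} Some subinterval of $I$ with $3n$ points contains at most $2k$ points of $\Sigma$. After a translation, it is $[0,3n)$. Consider the condition
\begin{equation}\label{bohr}
\|\alpha t\|\le k^{-6}\quad\text{for all }t\in\Sigma\cap[0,3n).
\end{equation}
By Dirichlet's box principle, the set of $\alpha\in[0,1)$ satisfying it has measure at least $k^{-12k}\ge n^{-\eta/2}$.

Let $\mathcal D$ be the set of positive integers $a\le2d$ that divide the difference of two distinct points of $\Sigma$. The divisor bound gives $|\mathcal D|\le n^{o(1)}$. So the condition
\begin{equation}\label{nonres}
\|\alpha a\|\ge a/n\quad\text{for all }a\in\mathcal D
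\end{equation}
fails on a set of measure at most $4d|\mathcal D|/n\le n^{-\eta+o(1)}$. We fix $\alpha$ satisfying both (\ref{bohr}) and (\ref{nonres}).

\emph{Step 2: a multiple of $h$.} Let $N_1=\lfloor(1+2k^{-3})N\rfloor$, and let $\Gamma\subset\mathbb R/\ZZ$ be a uniformly placed arc of length $k^{-3}$. Introduce an unknown $F_t$ for each $t\in[0,N_1]$ with $\alpha t\in\Gamma$, and consider
\[
\sum_tF_t\,v(s+t)=0,\qquad0\le s<N.
\]
Here $s+t<3n$. By (\ref{bohr}), equation $s$ is trivial unless $\alpha s$ is within $k^{-6}$ of $-\Gamma$. The expected number of nontrivial equations is thus at most $N(k^{-3}+2k^{-6})$. The expected number of unknowns is $(N_1+1)k^{-3}$, which is larger. So for some $\Gamma$ the equations hold for a nonzero $F=\sum F_tx^t$.

The sequence $F(E)v$ solves $h$ and has $N$ consecutive zeros. Hence it is zero, and $h$ divides $F$. After dividing $F$ by a power of $x$, we have $F(0)\ne0$ and
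\[
F=hh_1,\quad\deg h_1\le3n/k^3,\quad\deg F\le(1+4k^{-3})n.
\]
Moreover, there are integers $e(t)$ such that the numbers $\alpha t-e(t)$ with $F_t\ne0$ all lie in one real interval of length $k^{-3}$.

\emph{Step 3: the lift.} The points $\alpha t$, $t\in\Sigma$, miss an open arc of $\mathbb R/\ZZ$ of length greater than $k^{-3}$. Take a real number $\theta$ representing a point of this arc, and put $\psi(t)=\lfloor\alpha t-\theta\rfloor$. Suppose that $F_t,F_{t'}\neq0$ and $s+t,s+t'\in\Sigma$. The numbers $\alpha(s+t)-e(t)$ and $\alpha(s+t')-e(t')$ differ by at most $k^{-3}$, so no point of $\theta+\ZZ$ lies between them. Therefore
\[
\psi(s+t)-e(t)=\psi(s+t')-e(t').
\]
With a new variable $Y$, define
\[
V(t)=v(t)Y^{\psi(t)}\ \ (t\in I),\qquad\tilde F=\sum_tF_tY^{-e(t)}x^t.
\]
It follows that $(\tilde F(E)V)(s)=0$ whenever $[s,s+\deg F]\subset I$. Extend $V$ to $\ZZ$ as a solution of $\tilde F$ over the field $\CC(Y)$. Let $M$ be its monic minimal polynomial. Then $M$ divides $\tilde F$, and $M(0)\ne0$.

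\emph{Step 4: the roots of $M$.} The polynomials in two variables of degree at most $k-2$ form a space of dimension $k(k-1)/2$. So a nonzero complex polynomial $H$ of degree $r\le k-2$ vanishes at all the lifted points $(t,\psi(t))$, $t\in\Sigma$. If a linear factor of $H$ vanishes at no more than one lifted point, replace it by a factor $t-t_0$ vanishing at that point, if there is one. We may thus assume that every nonvertical line in the zero set of $H$ contains two lifted points.

Over the algebraically closed field of Puiseux series in $Y$,
\[
V(t)=\sum_\beta Q_\beta(t)\beta^t,
\]
where $\beta$ runs over the roots of $M$ and the polynomials $Q_\beta$ are nonzero. Let $\partial=Y\frac{d}{dY}$ and $\gamma_\beta=\partial\beta/\beta$. We have $\partial(Q\beta^t)=(\partial Q+\gamma_\beta tQ)\beta^t$, and hence
\[
H(t,\partial)V(t)=\sum_\beta\tilde Q_\beta(t)\beta^t,\quad\deg\tilde Q_\beta\le\deg Q_\beta+r.
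\]
On $I$, the left side equals $H(t,\psi(t))V(t)=0$. The right side solves $M^{r+1}$, which has degree at most $(k-1)(1+4k^{-3})n\le kn$. So it vanishes identically, and every $\tilde Q_\beta$ is zero.

Let $H_r$ be the homogeneous part of $H$ of degree $r$. The coefficient of $t^{\deg Q_\beta+r}$ in $\tilde Q_\beta$ is $H_r(1,\gamma_\beta)$ times the leading coefficient of $Q_\beta$. Thus $H_r(1,\gamma_\beta)=0$, which forces $\gamma_\beta\in\CC$. The equation $\partial\beta=\gamma_\beta\beta$ then shows that $\beta=cY^{b/a}$, with $c\in\CC\setminus\{0\}$ and coprime integers $a\ge1$ and $b$. The minimal polynomial of $\beta$ over $\CC(Y)$ is $x^a-c^aY^b$.

Now expand $Q_\beta(t)=\sum_jQ_{\beta,j}(t)Y^j$, with rational $j$ and $Q_{\beta,j}\in\CC[t]$. Then
\[
0=\tilde Q_\beta(t)=\sum_jH\big(t,\tfrac bat+j\big)Q_{\beta,j}(t)Y^j.
\]
So $H$ vanishes on a line of slope $b/a$. This line contains two lifted points, and therefore $a$ divides the difference of two distinct points of $\Sigma$.

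\emph{Step 5: the degree of $M$.} We have shown that $M=\prod_i(x^{a_i}-c_iY^{b_i})$, where $a_i\in\mathcal D$ whenever $a_i\le2d$. Since $M$ is monic, it divides $\tilde F$ in $\CC[Y,Y^{-1}][x]$. Give the monomial $x^tY^j$ the weight $\alpha t+j$. The difference between the largest and the smallest weight in a polynomial is additive under products. For $\tilde F$ it is at most $k^{-3}$, so $\sum_i|\alpha a_i-b_i|\le k^{-3}$. By (\ref{nonres}),
\[
\sum_{a_i\le2d}a_i\le n/k^3.
\]
Setting $Y=1$ shows that $\prod_i(x^{a_i}-c_i)$ divides $F$, and hence $fgh_1$. At most $d$ of the $a_i$ distinct roots of $x^{a_i}-c_i$ are roots of $f$. Counting the other roots with multiplicity gives
\[
\sum_{a_i>2d}a_i\le2(\deg g+\deg h_1)\le8n/k^3.
\]
Thus $\deg M\le9n/k^3$. The nonzero sequence $V$ has a nonzero term among any $\deg M$ consecutive ones. So $|\Sigma|\ge\lfloor k^4/9\rfloor$, a contradiction.
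\end{proof}

The next example shows that the constant $1/2$ is sharp.

\begin{example}\label{ex3}
Let $n\ge2$ and $f=x^n-cx-1$, where $c=se^{\mathrm i\pi/(2n)}$ and $s>0$ is small. The roots have moduli
\[
1+\frac sn\cos\Big(\frac{\pi}{2n}+\frac{2\pi j}n\Big)+O(s^2),\qquad0\le j<n.
\]
These are distinct for small $s$. The recurrence is $y(t+n)=y(t)+cy(t+1)$. For $k\le i<n$, let $y_i$ be the solution whose restriction to $[0,n)$ is the indicator of $i$. By induction on $j<k$, its support in $[jn,(j+1)n)$ lies in the run $jn+[i-j,i]$. So $y_i$ has at most $k(k+1)/2$ nonzero terms in $[0,kn)$.
\end{example}

\subsection{Solutions that are sparse outside a random set}
Theorem \ref{sparse} says that a given solution is unlikely to vanish on $S_p$. There are too many possible supports for a union bound, so we need a more robust statement. In this subsection, $I=[-kn,kn]$ and $I^\circ=[-(k-1)n,(k-1)n]$. Assumption \ref{assum2} is not used.

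\begin{definition}
A \emph{mask} is a random set $R\subset\ZZ$ whose law is translation invariant. Its \emph{density} is $\Pr[0\in R]$.
\end{definition}

A union of independent masks is a mask.

\begin{lemma}\label{enlarge}
Let $R$ be a mask of density $\delta$, let $I_1\subset I$ be an interval of $2n$ points, and let $w\ge1$. There is a mask $R^+\supset R$ of density at most $(w+1)\delta$ with the following property. Every solution that vanishes on $I_1\setminus R$ and has at most $w$ nonzero terms in $I\setminus R$ vanishes on $I^\circ\setminus R^+$.
\end{lemma}
\begin{proof}
Write $I_1=[b,b+2n)$ and $I(s)=[-kn,(k-1)n]+s-b$. Consider the solutions that vanish on $[s,s+n)\setminus R$ and have at most $w$ nonzero terms in $I(s)\setminus R$. Let $Z(s)$ be the union of their supports in $I(s)\setminus R$. These solutions span a space of dimension at most $|R\cap[s,s+n)|$. Choosing a basis among them gives $\EE|Z(s)|\le w\delta n$.

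Let $\mathcal G$ be a uniformly random residue class modulo $n$, independent of everything else, and put $R^+=R\cup\bigcup_{s\in\mathcal G}Z(s)$. This is a mask. Its density is at most
\[
\delta+\frac1n\sum_{s\in\ZZ}\Pr[0\in Z(s)]=\delta+\frac{\EE|Z(0)|}n\le(w+1)\delta.
\]
For the point $s\in\mathcal G\cap[b,b+n)$, we have $[s,s+n)\subset I_1$ and $I^\circ\subset I(s)\subset I$. This gives the stated property.
\end{proof}

Call a solution $y$ an \emph{$\ell$-witness for $R$} if $y(0)\neq0$ and $y$ has at most $\ell$ nonzero terms in $I\setminus R$. A witness may depend on $R$ in any way. The next result replaces it by one deterministic sequence. Its first step uses the spread-set approach to sunflowers \cite{alwz}.

\begin{proposition}\label{unmask}
Let $k$ exceed an absolute constant, let $1\le\ell\le2k^2$, and put $\rho=\lceil\ell/k\rceil$. Suppose that a mask $R$ of density at most $k^{-64\rho}$ has an $\ell$-witness with probability at least $1/2$. Then there are a polynomial $g$, with $g(0)\ne0$ and $\deg g\le n/k^{12}$, and a nonzero solution of $fg$ with at most $\ell$ nonzero terms in $[-(k-2)n,(k-2)n]$.
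\end{proposition}
\begin{proof}
\emph{Step 1: a fixed support on a short interval.} The interval $I$ contains $k$ disjoint intervals of $2n$ points. For one of them, $I_1$, the following event $\Omega$ has probability at least $1/(2k)$: there is an $\ell$-witness whose support $X$ in $I_1\setminus R$ has at most $\rho$ points. On $\Omega$, choose such a witness as a function of $R\cap I$.

Put $\xi=k^{-20}$ and $\kappa=k^{22}$. Let $J_1$ be a maximal set with
\[
\pi:=\Pr[\Omega,\ X\supset J_1]\ge\kappa^{-|J_1|}\Pr[\Omega].
\]
Then $|J_1|\le\rho$ and $\pi\ge\kappa^{-\rho}/(2k)$. Let $\Omega'=\Omega\cap\{X\supset J_1\}$ and $U=X\setminus J_1$. By maximality, $\Pr[U\supset G\mid\Omega']\le\kappa^{-|G|}$ for every set $G$. If $U$ and $U'$ are independent with this conditional law, then
\[
\EE\,\xi^{-|U\cap U'|}\le\EE\sum_{G\subset U'}(\xi\kappa)^{-|G|}\le(1+k^{-2})^{2k}\le\tfrac54.
\]

Take $N_0=\lceil2\xi^{-\rho}/\pi\rceil\le5k^{42\rho+1}$ independent copies of $R$ and an independent set $S_\xi$. Put
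\[
\Lambda=\sum_{i=1}^{N_0}\mathbf 1[\Omega_i',\ U_i\subset S_\xi]\,\xi^{-|U_i|}.
\]
Then $\EE\Lambda=N_0\pi$ and $\EE\Lambda^2\le N_0\pi\xi^{-\rho}+\frac54(N_0\pi)^2$. By the Cauchy--Schwarz inequality, $\Pr[\Lambda>0]\ge4/7$.

Let $R_1$ be the union of $S_\xi$ and these copies of $R$. It is a mask of density at most $2\xi$. With probability at least $1/2$, it has an $\ell$-witness $y$ that vanishes on $I_1\setminus(J_1\cup R_1)$. Choose such a $y$ as a function of $R_1\cap I$, and put $y=0$ if there is none.

\emph{Step 2: fixed values on $I^\circ$.} Let $N=k^2$, and let $(R^i,y^i)$, $0\le i\le2N$, be independent copies of $(R_1,y)$. Let $X^i$ be the support of $y^i$ in $I^\circ\setminus R^i$, and put
\[
J=\{0\}\cup\{t:\Pr[t\in X^0]\ge k^{-7}\}.
\]
Since $|X^0|\le2k^2$, we have $|J|\le1+2k^9$. Apply Lemma \ref{enlarge} with $w=2N\ell\le4k^4$ to define
\[
R_2=(R^1\cup\dots\cup R^{2N})^+,\quad R_3=(R^0\cup\dots\cup R^N)^+.
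\]
Both masks have density at most $20k^{-14}$, and $R_2$ is independent of $(R^0,y^0)$. Each of the following events has probability $1-O(1/k)$.
\begin{itemize}
\item[(a)] On $J_1$, the solution $y^0$ agrees with a linear combination $z$ of $y^1,\dots,y^N$, and with a linear combination $z'$ of $y^{N+1},\dots,y^{2N}$.
\item[(b)] $X^i\cap X^j\subset J$ whenever $1\le i\le N<j\le2N$.
\item[(c)] $J\cap R_3=\emptyset$.
\end{itemize}
For (a), note that among $N+1$ vectors of $\CC^{J_1}$, at most $\rho$ lie outside the span of the others. By exchangeability, (a) fails with probability at most $2\rho/(N+1)$. Event (b) fails with probability at most $N^2\sum_{t\notin J}\Pr[t\in X^0]^2\le N^2\ell k^{-7}$. Event (c) fails with probability at most $20k^{-14}|J|$.

So with probability at least $1/4$, all three events hold and $y^0(0)\ne0$. Assume this, and put $v=y^0\mathbf 1_J$. Then $v(0)\ne0$, and by (c), $v$ has at most $\ell$ nonzero terms.

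By (a) and Lemma \ref{enlarge}, $y^0-z$ vanishes on $I^\circ\setminus R_3$, and $z-z'$ vanishes on $I^\circ\setminus R_2$. The first fact and (c) give $z=v$ on $J$. At a point of $I^\circ\setminus(J\cup R_2)$, one of $z,z'$ vanishes by (b), and so both do. Hence $z=v$ on $I^\circ\setminus R_2$.

The sequence $v$ is independent of $R_2$. By averaging, there is therefore a \emph{deterministic} $v$, with $v(0)\neq0$ and at most $\ell$ nonzero terms, such that
\begin{equation}\label{fixed}
\Pr[v\text{ agrees with a solution on }I^\circ\setminus R_2]\ge\tfrac14.
\end{equation}

\emph{Step 3: an exact recurrence.} Let $D=\lfloor160nk^{-13}\rfloor+1$, and let $I'$ be $I^\circ$ without its last $D-1$ points. Call $j\in[0,D)$ good if $E^jv$ agrees with a solution $z_j$ on $I'\setminus R_2$. By (\ref{fixed}) and translation invariance, the expected number of good $j$ is at least $D/4$. On the other hand, $\EE|R_2\cap I'|\le40nk^{-13}<D/4$.

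Fix an outcome with more good $j$ than points in $R_2\cap I'$. The restrictions to $I'$ of $E^jv-z_j$, for good $j$, are supported on $R_2\cap I'$, so they are linearly dependent. Thus $g_1(E)v$ agrees with a solution on all of $I'$, for some nonzero polynomial $g_1$ of degree less than $D$. Write $g_1=x^eg$ with $g(0)\ne0$. Then $\deg g\le n/k^{12}$. Since $D\le n$, the sequence $v$ satisfies the recurrence $fg$ on an interval containing $[-(k-2)n,(k-2)n]$. Its extension from that interval to $\ZZ$ is the required solution.
\end{proof}

\section{Time horizon for state transfer and state estimation}
\subsection{State transfer}
We first show that a failure is unlikely if sparse witnesses are absent. The proof combines a sequential coupling in the manner of Marton \cite{marton} with a rank count.

\begin{lemma}\label{boost}
For $p,\gamma\in(0,1)$ there is $p'\in(0,1)$, depending only on $p$ and $\gamma$, with the following property. Let $W$ be a finite interval and $\ell\ge1$. Call $G\subset W$ \emph{rich} if every solution with $y(0)\ne0$ has at least $\ell$ nonzero terms in $\cl(G)\cap W$. If $S_{p'}\cap W$ is rich with probability at least $1/2$, then
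\[
\Pr[0\notin\cl(S_p\cap W)]\le2(1-p)^{(1-\gamma)\ell}.
\]
\end{lemma}
\begin{proof}
Put $L=-\ln(1-p)$, $L_1=\gamma L/2$, $L_2=L-L_1$ and $p_1=1-e^{-L_1}$. Give the points of $W$ independent Poisson clocks of rate $1$. Let $X_s$ be the set of points whose clock has rung by time $s$. Then $X_L$ has the law of $S_p\cap W$. Choose $\theta\in(0,L_2)$ so small that
\[
L_2-\theta-\theta\ln(L_2/\theta)\ge(1-\gamma)L.
\]
Write $\KL$ for the relative entropy of two Bernoulli laws. Choose $p'<p_1$ so small that $\tau:=p'/\KL(p'\|p_1)\le\theta/(2L)$.

Let $\mathcal B$ be the event that $|G\setminus X_{L_1}|>\theta\ell$ for every rich $G$. We claim that $\Pr[\mathcal B]\le e^{-L\ell}$, and we may assume $\Pr[\mathcal B]>0$. Generate a set $X$ with the law of $X_{L_1}$ given $\mathcal B$, one point at a time, from independent uniform variables $\omega_t\in[0,1]$. Thus $t\in X$ if $\omega_t\le r_t$, where $r_t$ is the conditional probability given the earlier points. The set $X'=\{t\in W:\omega_t\le p'\}$ has the law of $S_{p'}\cap W$. Since $(p'-r)_+\le\tau\KL(r\|p_1)$ for all $r\in[0,1]$, the chain rule for relative entropy gives
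\[
\EE|X'\setminus X|\le\tau\sum_t\EE\KL(r_t\|p_1)=\tau\ln\frac1{\Pr[\mathcal B]}.
\]
The set $X'$ is rich with probability at least $1/2$, so the left side is at least $\theta\ell/2$. This proves the claim.

Now condition on a value of $X_{L_1}$ outside $\mathcal B$. Fix a rich $G$ with $|G\setminus X_{L_1}|\le\theta\ell$. The integer
\[
\Delta_s=\rk(X_s\cup G)-\rk(X_s)
\]
is nonnegative and nonincreasing in $s$, and $\Delta_{L_1}\le\theta\ell$. As long as $0\notin\cl(X_s)$, some solution vanishes on $X_s$ and not at $0$. Since $G$ is rich, at least $\ell$ points of $W$ then lie in $\cl(G)\setminus\cl(X_s)$. A ring at any of them lowers $\Delta_s$ by one. So $\Delta_s$ drops at rate at least $\ell$ until $0$ enters $\cl(X_s)$, and it can drop at most $\theta\ell$ times.

The conditional probability that $0\notin\cl(X_L)$ is therefore at most the probability that a Poisson variable of mean $L_2\ell$ is at most $\theta\ell$. By the Chernoff bound and the choice of $\theta$, this is at most $e^{-(1-\gamma)L\ell}$.
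\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Fix $q\in(0,1)$, $\eta\in(0,1]$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item There is $k_0$, depending only on $q,\eta,\varepsilon$, such that every system satisfying Assumptions \ref{assum1} and \ref{assum2} obeys
\[
1-P(kn)\le n\,q^{(1-\varepsilon)k^2/2}
\]
for all integers $k$ with $k_0\le k\le K_n$.
\item For each $n\ge2$, there is a controllable single input system with $n$ nonzero eigenvalues of distinct moduli such that, for all integers $k\ge1$,
\[
P(kn)\le\big(1-q^{k(k+1)/2}\big)^{\lfloor n/(k+1)\rfloor}.
\]
\item Let $P_n(T)$ be the infimum of $P(T)$ over the systems with $\deg f=n$ that satisfy Assumptions \ref{assum1} and \ref{assum2}. With $T_n$ as in (\ref{Tn}), as $n\to\infty$,
\[
P_n(\lceil(1+\varepsilon)T_n\rceil)\to1,\quad P_n(\lfloor(1-\varepsilon)T_n\rfloor)\to0.
\]
\end{enumerate}
\end{theorem}
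\begin{proof}
1) Let $p,\gamma\in(0,1)$ be arbitrary, and let $p'$ be given by Lemma \ref{boost}. Let $j=j_1+j_2\le K_n/2$, with $j_1$ large and $j_2\ge1$. We claim that if
\begin{equation}\label{cond}
1\le\ell\le2(j_1-3)^2,\qquad\phi(j_2,p')\le j_1^{-64\lceil\ell/j_1\rceil},
\end{equation}
then
\begin{equation}\label{concl}
\phi(j,p)\le2(1-p)^{(1-\gamma)\ell}.
\end{equation}
Indeed, consider the mask
\[
R=\{t:t\notin\cl(S_{p'}\cap[t-j_2n,t+j_2n])\},
\]
of density $\phi(j_2,p')$, and the interval $I=[-j_1n,j_1n]$. Suppose that $R$ has an $\ell$-witness with probability at least $1/2$. Proposition \ref{unmask} then gives a nonzero solution of $fg$ with at most $\ell$ nonzero terms among $(2j_1-4)n$ consecutive ones. Here $\deg g\le n/(2j_1-4)^3$ and $\ell<(2j_1-4)(2j_1-5)/2$, which contradicts Theorem \ref{sparse}.

So with probability at least $1/2$ there is no $\ell$-witness. For $W=[-jn,jn]$ we have $I\setminus R\subset\cl(S_{p'}\cap W)$, and hence $S_{p'}\cap W$ is rich on this event. Lemma \ref{boost} gives (\ref{concl}).

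We use the claim twice. First take $\gamma=1/2$ and $j_2=\lfloor j/2\rfloor$. By (\ref{b2}), $\phi(j_2,p')$ decays exponentially in $j$. So (\ref{cond}) holds for large $j$ with $\ell=\lfloor cj^2/\ln j\rfloor$, where $c>0$ is small in terms of $p$. Thus for every $p$ there is $c(p)>0$ such that
\begin{equation}\label{first}
\phi(j,p)\le\exp\big(-c(p)j^2/\ln j\big)
\end{equation}
for all $j\le K_n/2$ that are large in terms of $p$ and $\eta$.

Next take $\gamma$ small, $j_2=\lfloor\gamma j\rfloor$ and $\ell=2(j_1-3)^2$. The bound required in (\ref{cond}) is now $\exp(-O(j\ln j))$. It holds for large $j$ by (\ref{first}), applied to $j_2$ and $p'$. Since $\ell\ge2(1-\gamma)^3j^2$ for large $j$, we obtain
\[
\phi(j,p)\le2q^{2(1-\gamma)^4j^2}.
\]
Put $j=\lfloor(k-1)/2\rfloor$, choose $\gamma$ with $(1-\gamma)^4>1-\varepsilon$, and apply (\ref{b3}).

2) Take a controllable single input pair with the polynomial of Example \ref{ex3}. Consider the solutions $y_i$ with $i=l(k+1)-1$, where $1\le l\le\lfloor n/(k+1)\rfloor$. In $[0,kn)$ they are supported on disjoint sets of $k(k+1)/2$ points each. If $S$ misses one of these sets, the Gramian is singular by Proposition \ref{reduce}. These events are independent.

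3) For the first limit, take $k=\lfloor(1+\varepsilon)T_n/n\rfloor$. Then $k\to\infty$, $k=o(K_n)$ and $q^{k^2/2}=n^{-(1+\varepsilon)^2+o(1)}$. Apply 1) with a sufficiently small number in place of $\varepsilon$. For the second limit, take $k=\lceil(1-\varepsilon)T_n/n\rceil$. Then $\lfloor n/(k+1)\rfloor q^{k(k+1)/2}=n^{1-(1-\varepsilon)^2+o(1)}\to\infty$, and 2) applies.
\end{proof}

Losses in a network often come in bursts. In that case the horizon is set by the probability that a burst continues, whatever the average loss rate.

\begin{corollary}\label{markov}
Let $\sigma$ be a two-state Markov chain in which a loss has probability $q$ after a loss and $q'$ after a delivery, for fixed $0<q'\le q<1$. Then statement 3) of Theorem \ref{main} holds with the same $T_n$.
\end{corollary}
\begin{proof}
Given the past, each packet after the first is delivered with probability at least $1-q$. So the delivered set contains, under a coupling, that of a Bernoulli channel with loss probability $q$ and horizon $T-1$. This gives the first limit.

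For the second, use the sets from the proof of 2), omitting the last one. Each consists of $k$ runs. No two runs are adjacent, and none contains an endpoint of the horizon. Given $\sigma$ outside all the runs, the runs are independent. A run of length $r$ is then entirely lost with probability at least $cq^r$, where $c=q'\min(q,1-q)$. Hence
\[
P(kn)\le\big(1-c^kq^{k(k+1)/2}\big)^{\lfloor n/(k+1)\rfloor-1}.
\]
For $k=O(\sqrt{\ln n})$ we have $c^k=n^{-o(1)}$, and the proof of 3) applies.
\end{proof}

\subsection{State estimation}
Consider now $x(t+1)=Ax(t)$, where the output $Cx(t)$ is received only if $\sigma(t)=1$. Let $P^o(T)$ be the probability that the outputs received in $[0,T)$ determine $x(0)$.

\begin{corollary}
Theorem \ref{main} and Corollary \ref{markov} hold for $P^o$, with controllability of $(A,B)$ replaced by observability of $(A,C)$, and inputs replaced by outputs.
\end{corollary}
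\begin{proof}
Each entry of $CA^tx(0)$ is a solution. For a single output, every solution arises in this way. So Proposition \ref{reduce} holds for the observability Gramian, with $S=\{t\in[0,T):\sigma(t)=1\}$. The remaining arguments concern only $\rk(S)$.
\end{proof}

\section{Effect of a second actuator}
By Proposition \ref{reduce}, all controllable choices of a single actuator give the same $P(T)$. Moving that actuator therefore cannot remove the factor $\sqrt{\ln n}$. Two generic actuators remove it, even when they share one channel and $A$ has long cycles.

\begin{theorem}
Let $A\in\CC^{n\times n}$ have $n$ distinct nonzero eigenvalues, and let the losses be independent. For almost every $B\in\CC^{n\times2}$ and all $T\ge n$,
\[
1-P(T)\le2^{3n/2}q^{(T-n)/4}.
\]
\end{theorem}
\begin{proof}
Consider the rows $(\lambda^t)_{t\in S}$, one for each eigenvalue $\lambda$. Fix $j$ of them, and generate $S$ by Poisson clocks as in Lemma \ref{boost}. Any $j$ consecutive times give independent columns. So while the $j$ rows have rank less than $j/2$, at least $\frac j2\lfloor T/j\rfloor\ge(T-n)/2$ times would raise the rank. Let $\Pi$ be a Poisson variable of mean $\frac12(T-n)\ln(1/q)$. The final rank is less than $j/2$ with probability at most
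\[
\Pr[\Pi\le n/2]\le\EE\,2^{n/2-\Pi}=2^{n/2}q^{(T-n)/4}.
\]
We take a union bound over the $2^n$ sets of rows.

By the matroid partition theorem \cite{edmonds}, a finite family of vectors splits into two independent families if, for all $j$, any $j$ of them have rank at least $j/2$. Given such a splitting, take the rows of $B$, in the eigenbasis, to be $(1,0)$ on the first family and $(0,1)$ on the second. Then the matrices $A^tB$, $t\in S$, together have full row rank. So one of their maximal minors is a nonzero polynomial in $B$. As there are countably many finite sets $S$, almost every $B$ works for all $S$ that admit a splitting.
\end{proof}

\section{Conclusion and future work}
For controllable systems with invertible $A$ and cycle size at most $n^{1-\eta}$, and for a fixed loss probability $q$, the worst-case horizon for an arbitrary state transfer is asymptotic to $n\sqrt{2\ln n/\ln(1/q)}$. It lies strictly between the order $n$ suggested by counting packets and the order $n\ln n$ of periodic systems. The same value governs state estimation and bursty two-state channels.

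The law is asymptotic in $n$, and the constants $k_0$ have not been optimized. It would be of interest to know whether Theorem \ref{sparse} and the first bound of Theorem \ref{main} persist for $k$ well beyond $\ln n/\ln\ln n$. Cycles of size between $n^{1-o(1)}$ and $n/\sqrt{\ln n}$ are not covered. Finally, our results concern the invertibility of the Gramian. Uniform bounds on the input energy would need a quantitative separation of the eigenvalues, and remain to be found.

\end{document}
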